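\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{Classification of the heavy tails generated by comparing priorities in a finite task list}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The heavy tailed waiting times of human activity are often attributed to the selection of tasks from a priority list. We determine which heavy tails this mechanism can produce, for finite lists with independent, identically distributed priorities and all protocols that depend only on the ranking of the activities and on a finite memory. In a stationary regime where every task is eventually executed, or after a start from independent priorities, the waiting time tail is either bounded above by an exponential or bounded below by a power law. Log-normal and stretched exponential tails are thus impossible. Conversely, every tail that is bounded below by a power law is, up to constant factors in time and probability, the stationary tail of one activity under a protocol without memory, provided the list is long enough and the protocol may treat activities differently. For all tasks taken together, every exponent $\alpha>2$ occurs, which is the whole range allowed by V\'azquez's bound on the mean waiting time.
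\end{abstract}


\maketitle

The load on a communication service depends on when its users act, and long pauses between their actions are far more common than a Poisson process predicts. Barab\'asi traced these pauses to decision making: a person holds $L$ tasks with random priorities, and at each step executes the top one with probability $p$ and a random one otherwise \cite{barabasi05}. The form of the empirical tail is disputed. It has been described as a power law $P_\tau\sim\tau^{-\alpha}$ \cite{barabasi05,vazquez06}, a log-normal \cite{stouffer06} and a stretched exponential \cite{jiang13}. To test the priority mechanism itself, rather than one rule, we need to know which tails it is able to generate.

V\'azquez solved the model for $L=2$ and made two general observations \cite{vazquez05}. First, the distribution of the priorities drops out, because only their order is used. Second, $\langle\tau\rangle\leq L$ for every selection protocol, from which he argued that the tail either has $\alpha>2$ or is cut off. A bound on the mean does not exclude a log-normal, however, and it does not say which tails occur. Soon afterwards it was asked whether the exponents fall into discrete universality classes \cite{vazquez06}. Later work has treated particular models: the transient \cite{gabrielli07}, longer lists \cite{anteneodo09} and other rules for two tasks \cite{komjathy12}. Simulations of two interacting agents gave a countable family of exponents \cite{oliveira09}, and simulations of networks gave power laws with model dependent exponents \cite{min09}. Further heavy tails arise when a heavy tail is put into the arrivals \cite{masuda09} or the deadlines \cite{blanchard07}.

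Here we treat together all finite protocols that use only the order of the priorities. We prove a second protocol independent constraint, which forbids every tail between the exponentials and the power laws. We then prove that, for the waiting time of a given activity and up to constant factors, it is the only constraint on a heavy tail.

{\it Ordinal protocols:} There are $L$ activities, such as email or phone calls, each with one pending task. New tasks receive independent priorities from a common continuous distribution, which we may take uniform on $(0,1)$. The {\it state} consists of the priorities $x_1,\ldots,x_L$, always assumed distinct, and a memory with $Q<\infty$ possible values. The {\it situation} consists of the memory and the ranking of the activities by priority. At each step an {\it ordinal protocol} selects a set of activities and a new value of the memory, with probabilities that depend only on the situation. The selected tasks are executed and replaced. The protocol is {\it simple} if $Q=1$ and exactly one task is executed per step.

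The Barab\'asi model is simple. The interacting queues of Refs.~\cite{oliveira09,min09} and the Bak--Sneppen model \cite{bak93} on a finite graph are ordinal. (An aggregate task of Ref.~\cite{oliveira09} is a group of activities executed together.)

Fix an activity $v$. Let $t_1<t_2<\cdots$ be the steps at which it is executed, $t_0=0$, and $\tau_k=t_{k+1}-t_k$. The $k$-th {\it wait} consists of the times $t_k\leq i<t_{k+1}$. We consider two regimes.

In the {\it transient regime} the initial memory is fixed, the initial priorities are independent and uniform, and $\tau=\tau_k$ for a fixed $k$, conditioned on $t_k<\infty$.

In a {\it stationary regime} all $t_k$ are finite, the states at $t_0,t_1,\ldots$ have the same law, every activity is eventually executed with probability one, and $\tau=\tau_0$. The mean of $\tau$ may be infinite.

A simple protocol may also have a {\it steady state}, by which we mean a law that is invariant at every step and under which every activity is eventually executed. The waiting time $\tau_{\rm all}$ of the task added at a given step is then the quantity studied in Ref.~\cite{vazquez05}. Conditioning on the activity executed at that step shows that its law is a mixture of $L$ stationary laws of $\tau$.

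Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants. Exponent $\alpha$ means $\Prob(\tau>t)\asymp t^{1-\alpha}$.

{\it Theorem 1.} For every ordinal protocol, in either regime, exactly one of the bounds
\begin{eqnarray}
\Prob(\tau>t)&\leq&Ce^{-ct}\ ,\label{light}\\
\Prob(\tau>t)&\geq&c\,t^{-D}\label{heavy}
\end{eqnarray}
holds for some constants and all $t\geq1$. In a stationary regime one can take $D=Q\,(L+3)!$. The same alternative holds for $\tau_{\rm all}$ in a steady state.

{\it Theorem 2.} For every integer $D\geq1$ there are an $L$ and a family of simple protocols on $L$ activities, with one real parameter $\theta$, having the following property. Let $F:[0,\infty)\to(0,1]$ be nonincreasing, with $F(t)\to0$ and $F(t)\geq t^{-D}$ for large $t$. Then for some $\theta$ the activity $v$ has a unique stationary regime, which is approached from every initial state, and in it
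\begin{equation}
C^{-1}F(Ct)\leq\Prob(\tau>t)\leq CF(t/C)
\label{match}
\end{equation}
for all $t\geq1$. If $F(t)=t^{-\beta}$ for large $t$, with $\beta>1$, then there is also a steady state, and $\Prob(\tau_{\rm all}>t)\asymp t^{-\beta}$.

Together the theorems give the classification. Suppose that $F$ decreases to zero and is not bounded by a decaying exponential. Then $F$ is the stationary tail of an activity under some ordinal protocol, in the sense of (\ref{match}), {\it if and only if} $F(t)\geq t^{-D}$ for some $D$ and all large $t$. The bound on $D$ in Theorem 1 shows that $L$ must grow with $D$ in Theorem 2.

{\it Traps:} We first prove Theorem 1, together with a criterion that tells which bound holds. A {\it history} is a sequence of situations at times $0,\ldots,n$ together with the executed sets. Given the initial state, its probability has two factors. One is a product of protocol probabilities, fixed by the history. The other is the volume of the set of new priorities that produce its rankings.

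The priorities of a state divide $(0,1)$ into gaps, numbered $j=0,\ldots,L$. An evolution from that state is {\it confined} to gap $j$ if all its choices have positive probability and all its new priorities fall in that interval. A situation $\sigma$ is a {\it trap} if, for some $j$, no evolution confined to gap $j$ executes $v$. Increasing bijections of $(0,1)$ preserve histories, so this is a property of $\sigma$ alone. It can be checked on a finite graph, whose vertices record the situation and the number of initial tasks left on each side of the gap. We show that (\ref{heavy}) holds if the wait meets a trap with positive probability, and that (\ref{light}) holds otherwise.

Suppose that the wait meets no trap. For each situation that it can meet and each gap, fix a confined evolution that executes $v$. There are finitely many of these, so they have at most $n_0$ steps and $N_0$ new priorities, for some $n_0$ and $N_0$. Every state has a gap of length at least $1/(L+1)$. The new priorities fall in that gap, in the required order, with probability at least $(L+1)^{-N_0}/N_0!$. Hence, from every state met during the wait, $v$ is executed within $n_0$ steps with probability at least $c$. This gives (\ref{light}).

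Suppose now that the wait can meet a trap $\sigma$, with gap $j$. Let $H$ be a history of positive probability that ends in $\sigma$ at time $n$ and contains $k$ executions of $v$. We mark some of its tasks, going backward in time. At time $n$ the $j$ lowest tasks are {\it low} and the others are {\it high}. A task present at time $i$ is low if its priority is at most that of a task which is present at both times $i$ and $i+1$ and is low at time $i+1$. High tasks are defined symmetrically. By induction, at each time the low tasks form a bottom segment of the ranking and the high tasks a disjoint top segment, and the status of a task does not change during its life. The marks depend only on $H$. Let $N$ be the number of marked tasks.

For $0<\delta<1/2$, replace the priority $x$ of each low task by $\delta x$, and that of each high task by $1-\delta(1-x)$. This injective map preserves the ranking at every time and multiplies volumes by $\delta^N$. Assume that all marked priorities are independent uniform draws. This is so in the transient regime, and also in a stationary regime if no initial task is marked. Then, with probability at least $\delta^N\Prob(H)$, the history $H$ occurs and ends with $j$ priorities below $\delta$ and the rest above $1-\delta$. If the next $Lt$ new priorities fall in $(\delta,1-\delta)$, the next $t$ steps are confined and $v$ is not executed. Taking $\delta=1/(4t)$ we obtain
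\begin{equation}
\Prob(\tau_k>t)\geq 2^{-L}\,\Prob(H)\,(4t)^{-N}\ .
\label{squeeze}
\end{equation}
This settles the transient regime.

In a stationary regime all $\tau_k$ have the same law, so it suffices to find one $H$, with any $k$, in which no initial task is marked. Such histories are analogous to the forgetful paths of timed automata \cite{asarin15}. Their existence follows from stationarity.

Let $\gamma>0$ be the probability that a wait meets $\sigma$. Divide $(0,1)$ into $K$ equal cells, and time into blocks $[t_{i\ell},t_{(i+1)\ell}]$. Call a block {\it sticky} if some cell contains a priority both at its beginning and at its end. For any $n_1$, a sticky block has a task that survives it, or lasts more than $n_1$ steps, or has one of its first $Ln_1$ new priorities in an initially occupied cell. The last event has probability at most $L^2n_1/K$. Since every task is eventually executed, we can choose $\ell$, then $n_1$, then $K$, so that a block is sticky with probability at most $\gamma/4$. By Markov's inequality, the probability that $K$ or more of the first $2K$ blocks are sticky is at most $\gamma/2$.

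Take $k=2K\ell$ and stop the history when the $k$-th wait first meets $\sigma$, which happens with probability $\gamma$. If an initial task is low, then low tasks are present at all times, and the largest low priority is nondecreasing in time. It changes cell fewer than $K$ times, so at least $K$ of the blocks are sticky. The same is true if an initial task is high. Therefore, with probability at least $\gamma/2$, we reach $\sigma$ with no initial task marked. There are countably many histories, so one such $H$ has positive probability, and (\ref{squeeze}) applies.

To bound $N$, label each time of $H$ by its situation and its numbers of low and high tasks, and delete the steps between equal labels until no label repeats. Every remaining step is possible from every state in its situation, so the shorter history has positive probability. The backward rule reproduces the same marks, so it has no marked initial task. It has fewer than $Q\,L!\,(L+1)^2$ steps, whence $N\leq Q\,(L+3)!$. Finally, the alternative passes to finite mixtures, and so to $\tau_{\rm all}$. This proves Theorem 1.

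For example, the Barab\'asi model with $L\geq2$ has no trap when $p<1$, while for $p=1$ every situation with $v$ at the bottom is a trap. This agrees with the singular behavior at $p=1$ found in Ref.~\cite{vazquez05}.

{\it Arithmetic with comparisons:} We prove Theorem 2 by building a program whose running time has tail $F$, and then storing that program in the ranking of a list. Sampling by comparisons of uniform numbers goes back to von Neumann \cite{neumann51,flajolet11}. The base four coding used below, and the reading of a sequence from the bias of a coin, come from the theory of analog computation \cite{siegelmann94,siegelmann99}.

A {\it machine} is a finite program with finitely many registers, which take values in $[0,1]$ and start at $0$. An instruction can load a register with $0$, with $1$, with the content of another register, or with a new uniform number (a {\it draw}). It can also branch on the comparison of two registers, branch on a coin of fixed bias, or halt. If a register holds $w$ and $a$ is a fixed positive integer, the machine can toss a coin of bias $w^a$ by testing whether $a$ draws all fall below $w$.

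{\it Lemma 1.} Fix an integer $q\geq1$ and $\lambda\in[0,4]$, and suppose that a coin of bias $\eta>0$ can be tossed in a bounded number of instructions. There is a subroutine, the {\it sweep}, that takes $u,u'\in[0,1]$ and returns $\min\{1,\lambda(u'-u)^+\}$ with error at most $9\eta^{1/4}$, except with probability $C\eta^{q/2}$. Its running time $S$ satisfies
\begin{equation}
\Prob(S>s)\leq Ce^{-c\sqrt{s}}\quad\mbox{for }s\geq C\eta^{-2}\ ,
\label{sweeptime}
\end{equation}
and hence $\langle S\rangle\leq C\eta^{-2}$. For $u=0$ and $u'=1$, $\Prob(S\geq\eta^{-2}/4)\to1$ as $\eta\to0$. The constants do not depend on $\eta$, $u$ or $u'$.

{\it Proof.} Let $r=2q+1$. To {\it advance} a register $z$, alternate draws and tosses until $r$ heads have appeared. Then replace $z$ by the smallest of these draws that exceeds $z$, or by $1$ if there is none. The result is $\min\{1,z+\xi\}$, where $\xi$ is the minimum of $(U-z)\bmod 1$ over the draws $U$. These numbers are uniform whatever $z$ is, so successive $\xi$ are independent and identically distributed. The number of draws is a sum of $r$ geometric variables, which gives, for $0\leq d<1$,
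\begin{equation}
\Prob(\xi>d)=\left[1+\frac{d}{\eta(1-d)}\right]^{-r}.
\end{equation}
It follows that $\Prob(\xi>\eta/2)\geq2^{-r}$, that $\mu=\langle\xi\rangle$ lies in $[c\eta,\eta]$, and that $\langle\xi^{2q}\rangle\leq C\eta^{2q}$.

The sweep starts from $z=u$ and $Z=0$. While $z<u'$ it makes a pass, in which $z$ is advanced once and $Z$ gets four independent chances to be advanced, each of probability $\lambda/4$. It returns $Z$, which is exact if $u'\leq u$. Assume $u'>u$.

Before truncation at $1$, the increments of $z$ and $Z$ in one pass have means $\mu$ and $\lambda\mu$. By the Marcinkiewicz--Zygmund inequality, their centered sums over $\lceil2/\mu\rceil$ passes have $2q$-th moments at most $C\eta^q$. By Doob's inequality, all centered partial sums up to that point are at most $\eta^{1/4}$ in absolute value, except with probability $C\eta^{q/2}$. On this event the number $\nu$ of passes is at most $\lceil2/\mu\rceil$ and satisfies
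\begin{equation}
|\nu\mu-(u'-u)|\leq\eta^{1/4}+\mu\leq2\eta^{1/4}\ .
\label{passes}
\end{equation}
The error in $Z$ is then at most $(2\lambda+1)\eta^{1/4}\leq9\eta^{1/4}$.

The sweep is over once $\lceil2/\eta\rceil$ increments of $z$ have exceeded $\eta/2$. Chernoff's bound therefore gives $\Prob(\nu>k)\leq e^{-ck}$ for $k\geq C/\eta$. The first $k$ passes need at most $5rk$ heads, and $\lceil10rk/\eta\rceil$ tosses supply them except with probability $e^{-ck}$. Taking $k$ to be a small multiple of $s\eta$ gives (\ref{sweeptime}). Lastly, let $u=0$, $u'=1$ and $\eta\to0$. By (\ref{passes}), with probability tending to one the sweep needs at least $1/(2\eta)$ heads. By Chebyshev's inequality, $\eta^{-2}/4$ tosses supply that many with vanishing probability. $\Box$

Sweeps thus provide approximate constants, halving, doubling and subtraction.

{\it Prescribing the tail:} We now sample from $F$ by inversion, with the table of the inverse function stored in one coin.

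{\it Lemma 2.} For every $D$ there is a machine with one adjustable coin, of bias $\theta/4$, such that for every $F$ as in Theorem 2 and a suitable $\theta$, its running time $T$ satisfies (\ref{match}). It halts almost surely from any line and any register contents.

{\it Proof.} Set
\begin{equation}
M=300(D+1),\quad B=2^M,\quad W=2M+1,
\end{equation}
and $q=2WD$. Let $m_0=0$. For $n\geq1$ let $m_n$ be the largest $m\geq1$ with $F(B^{2m})\geq B^{-n}$, or $0$ if there is none. The $m_n$ are finite and nondecreasing, and for $m,n\geq1$
\begin{equation}
m_n\geq m\iff F(B^{2m})\geq B^{-n}\ .
\label{inverse}
\end{equation}
Since $F(B^{2m_n+2})<B^{-n}$ and $F(t)\geq ct^{-D}$,
\begin{equation}
n\leq2Dm_n+C\ .
\label{slope}
\end{equation}
Form a binary sequence $d_1,d_2,\ldots$ by writing, for $n=1,2,\ldots$, a block of $m_n-m_{n-1}$ ones followed by a zero. Exactly $m_n$ ones precede the $n$-th zero. Put
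\begin{equation}
\theta=\sum_{i\geq1}2d_i\,4^{-i}\ .
\end{equation}
Such a number lies in $[0,1/6]$ if $d_1=0$ and in $[1/2,2/3]$ if $d_1=1$. The first digit is removed by passing to $4\theta$ or $4(\theta-1/2)$, respectively.

The machine sets $X$ equal to the largest of $M$ draws, so that $X^M$ is uniform. It sets $w=X$ and then works in rounds. In steps (i) and (ii) all arithmetic, including the preparation of constants, is done by sweeps with $\eta=w^{24}$.

(i) Prepare the constants $1/4$, $1/3$, $1/2$ and $g=\theta$. Set $h=X$, $b=w$ and $y=1$.

(ii) If $h>1/4$ go to (iii). Otherwise, if $b>1/4$ go to (iv). Otherwise read a digit: if $g<1/3$ set $g\leftarrow4g$ and $h\leftarrow2h$, and if not set $g\leftarrow4(g-1/2)$ and $y\leftarrow y/2$. Then set $b\leftarrow2b$ and repeat (ii).

(iii) Make one sweep from $0$ to $1$ with $\eta=y^M$, and halt.

(iv) Draw until $M$ numbers have fallen below $w$, replace $w$ by the largest of them, and start a new round.

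In addition, after each instruction of a round a {\it guard} tosses a coin of bias $w^W$. It halts the machine on heads, or if $w$ or $X$ is zero. The guard multiplies the number of instructions by a bounded factor, so we leave its instructions out of $T$.

Given $X$, the later values of $-\ln w$ are points of a Poisson process of rate $M$ on $(-\ln X,\infty)$. Hence, for fixed $a>0$ and any $\epsilon>0$,
\begin{equation}
\Big\langle\sum_{{\rm rounds}:\ w\leq\epsilon}w^a\ \Big|\ X\Big\rangle\leq C\epsilon^a\ .
\label{rounds}
\end{equation}

Call a round {\it accurate} if each sweep in (i) and (ii) has error at most $9w^6$, and let $w$ be small. After $i$ digits of an accurate round, every register is within $9^{i+1}w^6$ of the value given by exact arithmetic along the same branches. Indeed, one digit turns an error bound $e\geq9w^6$ into $4(e+9w^6)+9w^6\leq9e$. For $i\leq\lceil\log_2(1/w)\rceil$ this bound is at most $81w^2$. Thus the digits are read correctly, and the test on $b$ ends (ii) after at most $\lceil\log_2(1/w)\rceil$ digits. Lemma 1 and a union bound show that a round is inaccurate with probability at most $Cw^{12q}\ln(1/w)\leq Cw^q$.

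Let $n(X)=\lfloor\log_2(1/X)\rfloor$. After $n$ zeros the exact value of $h$ is $2^nX$. This is at most $1/8$ for $n\leq n(X)-3$ and exceeds $1/2$ for $n=n(X)$. Therefore an accurate round that reaches (iii) has
\begin{equation}
w/4\leq2^{-m_n-1}\leq y\leq2^{-m_n+1}
\label{y}
\end{equation}
for some $n$ with $n(X)-2\leq n\leq n(X)$. Also, an accurate round cannot go to (iv) if
\begin{equation}
\log_2(1/w)\geq n(X)+m_{n(X)}+2\ ,
\label{enough}
\end{equation}
because the exact value of $b$ is then at most $1/8$ whenever it is tested. The guard makes every round finite, and $w\to0$ if the rounds go on. It follows that the machine halts from any line and any register contents.

We turn to the upper bound in (\ref{match}). Let $C_1$ be a large constant. For large $t$ define $m$ by $B^{2m}\leq t/C_1<B^{2m+2}$. By (\ref{inverse}) and $X^M\leq B^{-n(X)}$,
\begin{equation}
\Prob(m_{n(X)}>m)\leq F(t/C_1)\ .
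\end{equation}
Condition on an $X$ with $m_{n(X)}\leq m$. Put $w_0=t^{-1/300}$ and $w_1=t^{-1/(2W)}>w_0$. Since $\log_2(1/w_0)\geq(2D+2)m$, Eq.~(\ref{slope}) shows that $X>w_0$ and that (\ref{enough}) holds for $w\leq w_0$. The following statements all hold, except with probability $O(t^{-D})$.

(a) At most $\ln^2t$ rounds have $w>w_0$, and the first value of $w$ below $w_0$ exceeds $w_0^2$. Indeed, the number of these rounds is at most one plus a Poisson variable of mean $(D+1)\ln t$, and the second claim fails with probability at most $w_0^M=t^{-D-1}$.

(b) Each round with $w\geq w_1$ lasts at most $t^{2/3}$, because its guard has bias at least $t^{-1/2}$.

(c) Each round with $w<w_1$ is accurate, by (\ref{rounds}) and $w_1^q=t^{-D}$. In particular, at most one round has $w\leq w_0$.

(d) In each round with $w<w_1$, steps (i), (ii) and (iv) together last at most $t^{2/3}$. Indeed, there are $O(\ln t)$ sweeps, each with $\eta^{-2}\leq w_0^{-96}\leq t^{1/3}$, and we apply (\ref{sweeptime}) with $s=t^{1/2}$. In (iv) each draw succeeds with probability at least $t^{-1/150}$.

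(e) If (iii) is reached with $w<w_1$, it lasts at most $t/2$. Indeed, (\ref{y}) gives $\eta^{-2}\leq B^{2m+2}\leq B^2t/C_1$, so (\ref{sweeptime}) applies when $C_1$ is large.

Together they give $T\leq C+(\ln^2t+1)t^{2/3}+t/2\leq t$. Hence
\begin{equation}
\Prob(T>t)\leq F(t/C_1)+Ct^{-D}\leq CF(t/C_1)\ .
\end{equation}

For the lower bound, condition on a small $X$. Consider a round stopped at the end of its first inaccurate sweep, if it has one. By Lemma 1 and (\ref{y}), its mean duration is at most $Cw^{-2M}$. The guard therefore interrupts it with probability at most $Cw^{W-2M}=Cw$. By (\ref{rounds}), with probability $1-O(X)$ all rounds are accurate and the machine completes (iii). By (\ref{slope}), $m_{n(X)-2}\to\infty$ as $X\to0$. So (\ref{y}) and the last part of Lemma 1 give
\begin{equation}
\Prob\left(4T\geq B^{2m_{n(X)-2}-2}\ \big|\ X\right)\geq1/2
\label{lower}
\end{equation}
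for all small $X$. Given $t$, let $m$ now be the least integer with $B^{2m-2}>4t$, so that $B^{2m}\leq4B^4t$. Since $B^{-n(X)}<BX^M$, Eq.~(\ref{inverse}) gives $m_{n(X)-2}\geq m$ whenever $B^3X^M\leq F(4B^4t)$. For large $t$ this event forces $X$ to be small, and (\ref{lower}) yields
\begin{equation}
\Prob(T>t)\geq\frac{F(4B^4t)}{2B^3}\ .
\end{equation}
Bounded values of $t$ are covered by enlarging $C$. $\Box$

{\it Removing the memory:} A simple protocol has no program counter, and it cannot tell that a task has been replaced unless the ranking changes. Both obstacles are overcome by the following operation on three activities.

Let $u$ be their middle priority. A {\it trial} executes the lowest or the highest of the three, with probability $1/2$ each. It succeeds if the new priority lands on the other side of $u$. For every measurable $A\subset(0,1)$, the probability of a success with new priority in $A$ is
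\begin{equation}
\tfrac12|A\cap(u,1)|+\tfrac12|A\cap(0,u)|=\tfrac12|A|\ .
\label{trial}
\end{equation}
Thus, whatever the past, a trial succeeds with probability $1/2$ and then delivers an exactly uniform number. A failure preserves the order of the three activities. A success changes the middle one, and the old and new orders reveal which activity crossed.

Let the machine of Lemma 2 have $R$ registers. The list contains a {\it pool} of $R+3$ activities, and each register points to one of them or to a symbol $0$ or $1$. A {\it control state} records the program line and these pointers. During a draw it also records three unused pool activities and their order. We add a {\it start} state and regard halting as a {\it stop} state. Each control state carries a phase modulo $3$, which increases by one at every transition. The start state has phase $0$.

For each control state the list contains a further triple of activities. The triple is {\it off} if its first activity has the middle priority, and {\it on} otherwise. Finally, there are four activities $v,v',f,f'$. The {\it flag} is up if $x_f<x_{f'}$. The list is {\it ready} if only the start triple is on and $x_v<x_{v'}$. The total number $L$ of activities depends only on $D$. The protocol has five rules.

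(1) If the flag is up, execute a uniformly chosen activity, excluding $f$ and $f'$ unless the list is ready.

In the remaining rules the flag is down.

(2) Suppose that only the start triple is on. If $x_v<x_{v'}$, execute $v$ or make a trial on the stop triple of phase $1$, with probability $1/2$ each. If $x_v>x_{v'}$, make a trial on the triple of the first program line with all registers $0$ and phase $1$.

(3) Suppose that exactly one triple is on, and that it is neither a start nor a stop triple. The program and the ranking of the pool determine the law of the next control state. Choose a state from this law and make a trial on its triple. A draw uses two control states. The first passes to a state that records the order of three unused pool activities. In the second, trials are made on those three as long as the recorded middle one is in the middle. After that, the next control state points the register to the activity that crossed.

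(4) If exactly two triples are on, with phases $i$ and $i+1$, execute a uniformly chosen activity of the one with phase $i$.

(5) In all other cases execute $f$ or $f'$, with probability $1/2$ each.

These rules depend only on the ranking, so the protocol is simple.

A {\it run} begins when rule (2) executes $v$ and puts $x_v$ above $x_{v'}$, and it ends when the flag is next up. During a run, rule (2) or (3) switches on the triple of the next control state, and rule (4) then switches off the previous one. By (\ref{trial}), every attempt to switch on a triple succeeds with the same probability, and every draw is uniform and independent of the past. A run therefore reproduces exactly the law of the machine.

Rule (4) switches its triple off within three steps with probability at least $c$, because three new priorities are in random order. Likewise rule (5) raises the flag within two steps with probability at least $c$. Hence the number of steps used by each instruction has an exponential tail, uniformly given the past. By the exponential Markov inequality, the duration $T'$ of a run satisfies
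\begin{equation}
T'\geq T,\quad\Prob(T'>Ct)\leq\Prob(T>t)+e^{-ct}\ .
\label{run}
\end{equation}

Just after an execution of $v$, either a run begins, or the flag is up, or the list is ready with the flag down. No further run can begin before $v$ is executed again. Once the run, if any, is over, the rules execute $v$ within a bounded number of steps with probability at least $c$, from every state that can be reached. Lemma 2 and (\ref{run}) thus give
\begin{equation}
\Prob(\tau>t)\leq CF(t/C)\ ,
\label{uniform}
\end{equation}
uniformly over the states that follow an execution of $v$.

From any such state, the flag is up before the next execution of $v$ with probability at least $1/4$. With the flag up, consider the following $L+1$ steps. First every activity except $f$ and $f'$ is executed once, and its priority falls in a prescribed interval, the intervals being chosen to make the list ready. Next $f$ and $f'$ are executed and land in $(0,1/2)$ and $(1/2,1)$. We take $f'$ first if $x_f<1/2$ and $f$ first otherwise, which keeps the flag up. Last, $v$ is executed again and lands in its interval.

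Each of these selections has probability at least $1/L$. Therefore the state after two more executions of $v$ has a law that dominates $c$ times the uniform law on a fixed box. By Doeblin's theorem \cite{meyn09}, the chain observed at the executions of $v$ has a unique invariant law and converges to it. The same sequence shows that any two consecutive waits execute every activity with conditional probability at least $c$. So the invariant law defines a stationary regime. It is approached from every initial state, because the machine halts from any line, and the rules then lead to an execution of $v$.

From the box, the next execution of $v$ begins a run with positive probability. Hence in the stationary regime $\Prob(\tau>t)\geq c\,\Prob(T>t)$. With Lemma 2 and (\ref{uniform}) this proves (\ref{match}).

Finally let $F(t)=t^{-\beta}$ for large $t$, with $\beta>1$. Then $\langle\tau\rangle<\infty$, and the normalized occupation measure of one wait is a steady state. The tasks of $v$ have weight $1/\langle\tau\rangle$ in the law of $\tau_{\rm all}$, which gives the lower bound.

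For the upper bound, let $\Theta$ be the time needed to execute every activity, starting from the steady state. The time to the first execution of $v$ exceeds $t$ with probability $\sum_{s\geq t}\Prob(\tau>s)/\langle\tau\rangle\leq Ct^{1-\beta}$. After that, an $i$-th pair of waits is needed with probability at most $(1-c)^{i-1}$. By (\ref{uniform}), it lasts more than $t/(4i^2)$ with conditional probability at most $C(i^2/t)^\beta$. Summing over $i$ gives $\Prob(\Theta>t)\leq Ct^{1-\beta}$. Counting the tasks present at both times $0$ and $t$, we obtain
\begin{equation}
\sum_{s\geq t}\Prob(\tau_{\rm all}>s)\leq L\,\Prob(\Theta>t)\leq Ct^{1-\beta}\ .
\end{equation}
The left side is at least $t\,\Prob(\tau_{\rm all}>2t)$. This completes the proof of Theorem 2.

{\it Discussion:} Within the ordinal class the exponents do not form a discrete set. A single activity can have any $\alpha>1$, or a tail such as $1/\ln t$, which corresponds to $\alpha=1$ with a logarithmic correction and no cutoff, or no exponent at all. For all tasks together, the possible exponents in a steady state are exactly $\alpha>2$, so the restriction derived in Ref.~\cite{vazquez05} is sharp. A measured power law is therefore weak evidence for a particular priority rule, in line with the recent observation that different mechanisms share the $1/\tau$ law \cite{vazquez26}. The protocols of Theorem 2 are not proposed as models of behavior. They distinguish between activities, and they do not always favor a higher priority. We have not determined which tails remain possible when a simple protocol is required to do so.

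The class does make one prediction common to all its members: a tail heavier than every exponential is at least a power law. This is an asymptotic statement, and it does not rule out a good log-normal fit over a finite window. A tail that is truly log-normal or stretched exponential requires an ingredient outside our assumptions, such as a clock, the numerical values of the priorities, an unbounded list, or priorities that are not independent and identically distributed.

Theorem 1 allows each execution to renew any set of neighbors. It thus also bears on the question about correlations that closes Ref.~\cite{vazquez05}. In a finite system with extremal dynamics and independently renewed values, the interactions decide whether there is a trap, but in neither regime can they produce a life time tail between the exponentials and the power laws.

\begin{thebibliography}{99}

\bibitem{barabasi05} A.-L. Barab\'asi, Nature {\bf 435}, 207 (2005).

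\bibitem{vazquez06} A. V\'azquez, J. G. Oliveira, Z. Dezs\H{o}, K.-I. Goh, I. Kondor, and A.-L. Barab\'asi, Phys. Rev. E {\bf 73}, 036127 (2006).

\bibitem{stouffer06} D. B. Stouffer, R. D. Malmgren, and L. A. N. Amaral, arXiv:physics/0605027.

\bibitem{jiang13} Z.-Q. Jiang {\it et al.}, Proc. Natl. Acad. Sci. USA {\bf 110}, 1600 (2013).

\bibitem{vazquez05} A. V\'azquez, Phys. Rev. Lett. {\bf 95}, 248701 (2005).

\bibitem{gabrielli07} A. Gabrielli and G. Caldarelli, Phys. Rev. Lett. {\bf 98}, 208701 (2007).

\bibitem{anteneodo09} C. Anteneodo, Phys. Rev. E {\bf 80}, 041131 (2009).

\bibitem{komjathy12} J. Komj\'athy, K. Simon, and L. V\'ag\'o, arXiv:1210.6557.

\bibitem{oliveira09} J. G. Oliveira and A. Vazquez, Physica A {\bf 388}, 187 (2009).

\bibitem{min09} B. Min, K.-I. Goh, and I.-M. Kim, Phys. Rev. E {\bf 79}, 056110 (2009).

\bibitem{masuda09} N. Masuda, J. S. Kim, and B. Kahng, Phys. Rev. E {\bf 79}, 036106 (2009).

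\bibitem{blanchard07} P. Blanchard and M.-O. Hongler, Phys. Rev. E {\bf 75}, 026102 (2007).

\bibitem{bak93} P. Bak and K. Sneppen, Phys. Rev. Lett. {\bf 71}, 4083 (1993).

\bibitem{asarin15} E. Asarin, N. Basset, and A. Degorre, Inf. Comput. {\bf 241}, 142 (2015).

\bibitem{neumann51} J. von Neumann, Natl. Bur. Stand. Appl. Math. Ser. {\bf 12}, 36 (1951).

\bibitem{flajolet11} P. Flajolet, M. Pelletier, and M. Soria, in {\it Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms} (2011), p. 172.

\bibitem{siegelmann94} H. T. Siegelmann and E. D. Sontag, Theor. Comput. Sci. {\bf 131}, 331 (1994).

\bibitem{siegelmann99} H. T. Siegelmann, J. Complexity {\bf 15}, 451 (1999).

\bibitem{meyn09} S. Meyn and R. L. Tweedie, {\it Markov Chains and Stochastic Stability}, 2nd ed. (Cambridge University Press, 2009), Chap. 16.

\bibitem{vazquez26} A. Vazquez, arXiv:2612.37166.

\end{thebibliography}

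\end{document}
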